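# Predictive inference for time series: is strong mixing enough for split conformal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split conformal prediction is often applied to time series, although its classical guarantee requires exchangeability. Barber and Pananjady showed that on a stationary series, with a pretrained score, the method loses at most $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$ in coverage, where $\beta(\tau)$ is the $\beta$-mixing coefficient. We prove the bound $C\min_\tau\{(\tau+1)/(n+1)+a(\tau)\}$, where $a(\tau)\le\beta(\tau)$ is Rosenblatt's strong mixing coefficient and $C$ is universal. There is no logarithmic loss, and no assumption on the mixing rate, the score distribution, or the long-run variance. The bound is optimal up to a constant, and it extends to overcoverage and to predictors with memory. If the score is instead selected from a finite class $\mathcal S$ using the same series, the mixing term acquires a factor $\sqrt{|\mathcal S|}$, and this factor is sharp.

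## 1 Introduction

A forecast is most useful when it comes with a reliable measure of its error. Split conformal prediction (Papadopoulos et al., 2002; Vovk et al., 2005) supplies one for any predictive model, by comparing the error at the test point with errors on a calibration set. The method is valid for exchangeable data. Time series are rarely exchangeable, yet the method often works well on them.

Barber and Pananjady (2026) gave a sharp explanation for stationary $\beta$-mixing series. That condition asks the distant past and the future to be nearly independent in total variation. The weakest of the classical mixing conditions, strong mixing (Rosenblatt, 1956; Bradley, 2005), asks only that each past event be nearly uncorrelated with each future event. It gives no control in total variation, and the known coverage bounds under it are much slower. This paper shows that strong mixing is enough for the sharp rate.

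### 1.1 The prediction problem

Let $\mathbf Z=(Z_1,\dots,Z_{n+1})$ be a time series with $Z_i=(X_i,Y_i)\in\mathcal Z$, in which $Y_{n+1}$ is to be predicted. It is *stationary* if $(Z_1,\dots,Z_n)$ and $(Z_2,\dots,Z_{n+1})$ have the same law.

A score function with memory $L<n$ is a map $s:\mathcal Z^{L+1}\to\mathbb R$. It gives the scores $S_i=s(Z_i;Z_{i-1},\dots,Z_{i-L})$, and we write $\mathbf S=(S_{L+1},\dots,S_{n+1})$. The score is *pretrained* if it is independent of $\mathbf Z$, in which case we treat it as fixed. For $\alpha\in(0,1)$, the conformal prediction set is

$$\widehat C_n=\{y:\ s((X_{n+1},y);Z_n,\dots,Z_{n-L+1})\le S_{(k)}\},\qquad k=\lceil(1-\alpha)(n-L+1)\rceil. \tag{1}$$

Here $S_{(k)}$ is the $k$th smallest of $S_{L+1},\dots,S_n$, or $+\infty$ if $k>n-L$.

The main theorem of Barber and Pananjady (2026, Theorem 1) states that

$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-\min_\tau\Big\{\frac{\tau}{n-L+1}+\bar\Psi_\tau(\mathbf S)\Big\}, \tag{2}$$

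where the *switch coefficient* $\bar\Psi_\tau$ is an average of total variation distances between rearranged subvectors of $\mathbf S$. For stationary data they deduce (Corollary 1)

$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-\min_\tau\Big\{\frac{\tau+L}{n-L+1}+2\beta(\tau)\Big\}. \tag{3}$$

### 1.2 A motivating example

Total variation can be maximal even when all correlations are small. Let $Z_i\in\mathbb R^{\mathbb N}$ have as its coordinates independent standard Gaussian AR(1) series with autocorrelation $2^{-|i-j|}$. Take $L=0$, and let $s$ be a Borel injection into $\mathbb R$.

For Gaussian families, the maximal correlation equals the maximal correlation of linear functions (Kolmogorov and Rozanov, 1960). The strong mixing coefficient at lag $\tau$ is therefore at most $2^{-\tau-1}$. On the other hand, the law of large numbers across coordinates recovers $|i-j|$ from $(S_i,S_j)$.

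Now $\bar\Psi_\tau=\frac1{n+1}\sum_{j=1}^{n+1}\Psi_{j,\tau}$, where for $j\le n-\tau$ the term $\Psi_{j,\tau}$ is the total variation distance between

$$(S_1,\dots,S_{n+1-\tau-j},S_{n+2-j},\dots,S_{n+1})\quad\text{and}\quad(S_{j+\tau+1},\dots,S_{n+1},S_1,\dots,S_j).$$

The first and last entries are $n$ steps apart in one vector and $\tau+1$ steps apart in the other. So this distance is $1$ whenever $\tau\le n-2$, and the loss allowed by (2) is at least $(n-1)/(n+1)$. Theorem 1 below shows that the true loss is $O(\log n/n)$.

### 1.3 Related work

**Guarantees under mixing.** Oliveira et al. (2024) obtained a loss of order $\sqrt{\tau/n}+\beta(\tau)$, up to logarithms. Barber and Pananjady (2026), the closest work to this one, improved it to (3).

Under strong mixing with summable coefficients, Xu and Xie (2023) obtain the rate $n^{-1/3}$ up to logarithms; see also Meyer and Xu (2026). Halkiewicz (2026) analyzes rolling calibration through a Bahadur representation. Ramos et al. (2026) study calibration-conditional coverage through a Berry–Esseen theorem for quantiles. To our knowledge, no bound on the marginal loss faster than $n^{-1/2}$ was known under strong mixing alone.

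**Other assumptions and methods.** Zhai et al. (2026a,b) use functional dependence, which is not comparable with mixing. For short memory they obtain the rate $n^{-1/3}$, or $n^{-1/2}$ under density conditions. Jiang et al. (2026) adapt the jackknife to time series.

**Sources of the techniques.** The use of the stability of a quantile under deletion comes from Barber and Pananjady. Lemma 1(a) is due to Dehling and Philipp (1982). The first half of Lemma 3 adapts the argument of Hoffmann-Jørgensen (1974). Lemma 5 combines a first-passage argument of Lévy's type with an expansion in the spirit of Tikhomirov (1980). We also use the standard devices of Lipschitz regularization, martingale approximation, Lindeberg replacement, and the sawtooth expansion of discrepancy theory.

### 1.4 Contributions and organization

- We replace $\beta$-mixing by strong mixing in (3), at the cost of a universal constant and a term of order $1/n$.
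- We bound overcoverage at the same rate.
- For scores trained on the same series, we find the sharp dependence on the number of candidate scores.

Section 2 introduces the dependence coefficients and the two propositions behind the main theorem. Section 3 gives the results, Section 4 discusses them, and Appendix A contains the proofs.

Throughout, $c,C>0$ are universal constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $[n]=\{1,\dots,n\}$.

## 2 Dependence and a stable version of the quantile

### 2.1 The strong mixing coefficients

For $\sigma$-fields $\mathcal F,\mathcal G$, let $a(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$.

**Definition 1.** The strong mixing coefficient of $\mathbf Z$ at lag $\tau\ge0$ is

$$a_{\mathbf Z}(\tau)=\max_{1\le j\le n-\tau}a\big(\sigma(Z_1,\dots,Z_j),\ \sigma(Z_{j+\tau+1},\dots,Z_{n+1})\big),$$

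with value $0$ for $\tau\ge n$. For a series $\mathbf S$ of length $N$, put

$$\varepsilon(\mathbf S)=\min_{\tau\ge0}\Big\{\frac{\tau+1}{N}+a_{\mathbf S}(\tau)\Big\}. \tag{4}$$

The usual symbol is $\alpha(\tau)$, but we reserve $\alpha$ for the miscoverage level. Directly from the definitions, $a_{\mathbf Z}(\tau)\le\beta(\tau)$ and $a_{\mathbf S}(\tau+L)\le a_{\mathbf Z}(\tau)$.

**Lemma 1.**

(a) *Let $A,B$ be bounded random vectors in a Euclidean space of any dimension, measurable for $\mathcal F$ and $\mathcal G$ respectively. Then*

$$|\mathbb E\langle A,B\rangle-\langle\mathbb EA,\mathbb EB\rangle|\lesssim a(\mathcal F,\mathcal G)\,\|A\|_\infty\|B\|_\infty,$$

*where $\|\cdot\|_\infty$ is the essential supremum of the Euclidean norm. The same holds for products of complex scalars.*

(b) *If $\mathbf S$ and $\mathbf S'$ are independent, the series of pairs $(S_i,S_i')$ has coefficients at most $a_{\mathbf S}(\tau)+a_{\mathbf S'}(\tau)$.*

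### 2.2 The penalized quantile

The analysis reduces to the following setting.

**Condition (H).** The series $\mathbf U=(U_1,\dots,U_{n+1})$ is stationary with $\mathrm{Unif}[0,1]$ marginals, and $r\in[n]$ satisfies $a_{\mathbf U}(r-1)\le\eta:=r/n$.

Deleting one observation moves a sample quantile by at most one rank, but may move its value a long way. We therefore work with a version whose value is stable.

**Definition 2.** For a finite index set $I$, let $N_I(x)=\#\{i\in I:nU_i\le x\}$. With $K=80$, the *penalized quantile* at level $\kappa\in\mathbb R$ is

$$v_I(\kappa)=\inf_{x\ge0}\big\{x+K(\kappa-N_I(x))_+\big\}.$$

It is nonnegative and satisfies

$$|v_I(\kappa)-v_{I'}(\kappa')|\le K\big(|I\triangle I'|+|\kappa-\kappa'|\big). \tag{5}$$

Let $U_{(k)}$ be the $k$th smallest of $U_1,\dots,U_n$.

**Proposition 1.** *Under (H), for $k\in[n]$, the threshold $V=v_{[n+1-r]}(k-r)/n$ satisfies $V\le U_{(k)}$ and*

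$$\mathbb P\{U_{n+1}\le V\}\ge\mathbb EV-C\eta.$$

**Proposition 2.** *Under (H), for $k\in[n]$, we have $\mathbb E\,v_{[n]}(k)\ge k-Cr$.*

Proposition 1 lets us treat the test point as independent of the threshold. A direct use of strong mixing would cost $\eta$ at every dyadic frequency, and so $\eta\log(1/\eta)$ in total. By (5), however, the threshold moves slowly in time. Stationarity then lets us average over neighboring test points, which makes the errors summable.

Proposition 2 bounds the downward bias of the threshold. It needs no lower bound on any variance.

## 3 Main results

### 3.1 Coverage guarantee for a pretrained score

**Theorem 1.** *There is a universal constant $C$ such that, if $s$ is pretrained and $\mathbf S$ is stationary, the set (1) satisfies*

$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-C\min_{\tau\ge0}\Big\{\frac{\tau+1}{n-L+1}+a_{\mathbf S}(\tau)\Big\}.$$

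Since $a_{\mathbf S}(\tau+L)\le a_{\mathbf Z}(\tau)$, we obtain a statement about the data.

**Corollary 1.** *If $s$ is pretrained and $\mathbf Z$ is stationary, then*

$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-C\min_{\tau\ge0}\Big\{\frac{\tau+L+1}{n-L+1}+a_{\mathbf Z}(\tau)\Big\}.$$

This recovers (3) up to the constant and the term $1/(n-L+1)$, which is the size of the rounding in (1). It also applies when $\beta(\tau)=1$ at every lag.

For fixed $L$, the loss is $O(\log n/n)$ under geometric strong mixing. It is $O(n^{-\gamma/(\gamma+1)})$ if $a_{\mathbf Z}(\tau)=O(\tau^{-\gamma})$, for any $\gamma>0$.

### 3.2 The bound is tight

The lower bound of Barber and Pananjady (2026, Theorem 2) carries over. Take $L=0$, and suppose that $(1-\alpha)(n+1)$ is an integer. For each $b\in[0,1]$, they construct a stationary series and a score with

$$\min_\tau\Big\{\frac{\tau}{n+1}+2\beta(\tau)\Big\}\le b,\qquad \mathbb P\{Y_{n+1}\in\widehat C_n\}\le\Big(1-\frac b4\Big)(1-\alpha)+\frac{n(n+1)}{2|\mathcal Z|}.$$

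If $b\ge1/(n+1)$ and $\mathcal Z$ is large enough, this example has $\varepsilon(\mathbf S)\le2b$ and a loss of at least $(1-\alpha)b/5$. So for $\alpha\le1/2$, Theorem 1 is optimal up to a universal constant. In this sense the worst-case loss has the same order under both mixing conditions.

### 3.3 Can the set be too conservative?

**Theorem 2.** *In the setting of Theorem 1, if the scores are almost surely distinct, then*

$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\le\frac{\lceil(1-\alpha)(n-L+1)\rceil}{n-L+1}+C\,\varepsilon(\mathbf S).$$

### 3.4 Coverage when the score is trained on the same series

Now let $n=n_0+n_1$, with $n_0\ge1$ and $n_1>L$. An algorithm outputs the score $\hat s=\mathcal A(Z_1,\dots,Z_{n_0})$. The set $\widehat C_n$ is defined as in (1), using the calibration scores $S_{n_0+L+1},\dots,S_n$ and $k=\lceil(1-\alpha)(n_1-L+1)\rceil$.

**Theorem 3.** *If $\mathbf Z$ is stationary and $\mathcal A$ takes values in a fixed finite class $\mathcal S$, then*

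$$\mathbb P\{Y_{n+1}\in\widehat C_n\}\ge1-\alpha-C\min_{\tau\ge0}\Big\{\frac{\tau+L+1}{n_1-L+1}+\sqrt{|\mathcal S|}\;a_{\mathbf Z}(\tau)\Big\}.$$

Under $\beta$-mixing, no restriction on $\mathcal A$ is needed (Barber and Pananjady, 2026, Corollary 2). Under strong mixing, a restriction is unavoidable.

**Theorem 4.** *Let $L=0$ and $\alpha(n_1+1)\ge1$. For all integers $1\le d\le m$, there are a stationary series and an algorithm with $|\mathcal S|\le m$ such that*

$$a_{\mathbf Z}(0)\le\frac1{2\sqrt d},\qquad\mathbb P\{Y_{n+1}\in\widehat C_n\}\le\frac{2d}{\alpha m}.$$

For large $m$, the choice $d=\lfloor\alpha(1-\alpha)m/4\rfloor$ loses half of the nominal coverage while $\sqrt m\,a_{\mathbf Z}(0)$ stays bounded. Hence $\sqrt{|\mathcal S|}$ cannot be replaced by $o(\sqrt{|\mathcal S|})$ in Theorem 3. With $1\ll d\ll m$, the coverage and all the mixing coefficients are arbitrarily small at once.

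## 4 Discussion

For a pretrained score, the fast rate for conformal prediction does not depend on approximate exchangeability in total variation. Stationarity and strong mixing suffice. The two mixing conditions do behave differently once the score is learned from the same series.

The results have three limitations. We have not evaluated $C$, so (3) remains the better numerical bound when $\beta(\tau)$ is comparable to $a_{\mathbf Z}(\tau)$. The bound (2) also covers some series that do not mix, such as exchangeable ones. Finally, the tightness in Section 3.2 concerns the class of series with a given bound on (4), and we do not claim it for each fixed decay profile.

## A Proofs

We first deduce the four theorems. We then prove the propositions, and finally the lemmas.

### A.1 Proof of Theorem 1

Coverage is certain if $k>n-L$. After relabeling, it therefore suffices to show that every stationary real series $\mathbf S=(S_1,\dots,S_{n+1})$ satisfies

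$$\mathbb P\{S_{n+1}\le S_{(k)}\}\ge\frac{k}{n+1}-C\varepsilon(\mathbf S),\qquad k\in[n]. \tag{6}$$

Let $F$ be the distribution function of $S_1$. Set $U_i=F(S_i-)+\zeta_i\big(F(S_i)-F(S_i-)\big)$, where the $\zeta_i$ are iid uniform and independent of $\mathbf S$. Then $U_i$ is uniform and $S_i=F^{-1}(U_i)$ almost surely (Rüschendorf, 2009). Thus $U_{n+1}\le U_{(k)}$ implies $S_{n+1}\le S_{(k)}$. The series $\mathbf U$ is stationary, and $a_{\mathbf U}\le a_{\mathbf S}$ by Lemma 1(b).

Let $\tau$ attain the minimum in (4), and put $r=\tau+1+\lceil n\,a_{\mathbf S}(\tau)\rceil$. Then $\eta=r/n\lesssim\varepsilon(\mathbf S)$. If $r>n$, then (6) is trivial. Otherwise (H) holds, and Proposition 1, (5) and Proposition 2 give

$$\mathbb P\{U_{n+1}\le U_{(k)}\}\ge\mathbb EV-C\eta\ge\frac{\mathbb Ev_{[n]}(k)}n-C\eta\ge\frac kn-C\eta.\qquad\square$$

### A.2 Proof of Theorem 2

Relabel as above. The case $k=n+1$ is trivial. Otherwise, apply (6) to $-\mathbf S$ with rank $n+1-k$. This gives $\mathbb P\{S_{n+1}\ge S_{(k)}\}\ge1-\frac k{n+1}-C\varepsilon(\mathbf S)$. Since there are no ties, taking complements proves the claim. $\square$

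### A.3 Proof of Theorem 3

Write $N=n_1-L+1$ and fix $\tau$. The claim is trivial unless $\tau<k<N$ and $\tau\le N/2$.

For a fixed $s\in\mathcal S$, delete the first $\tau$ calibration scores. Let $E_s$ be the event that the test score is at most the $(k-\tau)$th smallest remaining calibration score. This event depends only on $Z_{n_0+\tau+1},\dots,Z_{n+1}$, and $E_{\hat s}$ implies coverage. By (6),

$$\mathbb P(E_s)\ge1-\alpha-C\Big\{\frac{\tau+L+1}{N}+a_{\mathbf Z}(\tau)\Big\}.$$

The vectors $(\mathbf 1\{\hat s=s\})_{s\in\mathcal S}$ and $(\mathbf 1_{E_s})_{s\in\mathcal S}$ have norms at most $1$ and $\sqrt{|\mathcal S|}$. Lemma 1(a) therefore gives

$$\mathbb P(E_{\hat s})\ge\sum_s\mathbb P\{\hat s=s\}\,\mathbb P(E_s)-C\sqrt{|\mathcal S|}\,a_{\mathbf Z}(\tau).\qquad\square$$

### A.4 Proof of Theorem 4

Let each $X_i$ be uniform on $[m]$, and each $Y_i$ a uniform $d$-element subset of $[m]$. Take all of these independent, except that the pair $(X_1,Y_{n+1})$ is conditioned on $X_1\in Y_{n+1}$. This preserves the marginals. Both $(Z_1,\dots,Z_n)$ and $(Z_2,\dots,Z_{n+1})$ are then iid with the same law, so $\mathbf Z$ is stationary.

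By Lemma 1(b), $a_{\mathbf Z}(0)\le a(\sigma(X_1),\sigma(Y_{n+1}))$. For $E\subseteq[m]$, we have $\mathbb P\{X_1\in E\mid Y_{n+1}\}=|E\cap Y_{n+1}|/d$. This hypergeometric proportion has variance at most $1/(4d)$, which gives the bound on $a_{\mathbf Z}(0)$.

Let the algorithm output $\hat s(x,y)=\mathbf 1\{X_1\in y\}$. The test score is $1$, and each calibration score is $\mathrm{Bernoulli}(d/m)$. Coverage requires at least $n_1+1-k=\lfloor\alpha(n_1+1)\rfloor\ge\alpha(n_1+1)/2$ calibration scores to equal $1$. Markov's inequality completes the proof. $\square$

### A.5 Tools for the propositions

From here on we assume (H). Both probabilistic bounds in the propositions are trivial if $\eta$ exceeds a universal constant, so we take $\eta$ to be small.

Call two index sets *separated* if every index of the second exceeds every index of the first by at least $r$. Let $A_-,A_0,A_+$ be bounded complex functions of the $U_i$ in three successively separated index sets. Two applications of Lemma 1(a) give

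$$|\mathbb E[A_-A_0A_+]-\mathbb EA_-\,\mathbb EA_0\,\mathbb EA_+|\lesssim\eta\,\|A_-\|_\infty\|A_0\|_\infty\|A_+\|_\infty. \tag{7}$$

Suppose that $T_-,T_+$ are real functions of the first and third sets, and that $h(z)=\int e^{itz}\nu(dt)$. Applying (7) with $A_\pm=e^{itT_\pm}$ and with $A_0$ centered gives

$$|\mathrm{Cov}(A_0,h(T_-+T_+))|\lesssim\eta\,\|A_0\|_\infty\,|\nu|(\mathbb R). \tag{8}$$

For a sequence of vectors $x_j$ with $\|x_j\|\le1$ and an integer interval $H$, define

$$\mathrm{osc}(H)=\max_{\text{intervals }I\subseteq H}\Big\|\sum_{j\in I}x_j\Big\|.$$

This is monotone in $H$, subadditive over adjacent intervals, and at most $|H|$.

**Lemma 2.** *Given $\lambda>0$, call $j\in H$ bad if both $\mathrm{osc}(H\cap(-\infty,j])>\lambda$ and $\mathrm{osc}(H\cap[j+r,\infty))>\lambda$. Then*

$$\Big\|\sum_{j\in H\text{ not bad}}x_j\Big\|\le2\lambda+r,\qquad\mathrm{osc}(H)\le2\lambda+r+\#\{\text{bad }j\}.$$

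**Lemma 3.** *Let $x_1,\dots,x_m\in[-1,1]$ be stationary, with $m\le n$ and $a_{\mathbf x}(r-1)\le2\eta$. Let $O=\mathrm{osc}([m])$. If $s\ge r$ and $\mathbb P\{O>s\}\le1/2$, then for all $y>0$,*

$$\mathbb P\{O>y\}\lesssim e^{-cy/s}+r/y,\qquad\mathbb E(O-y)_+\lesssim se^{-cy/s}+r.$$

**Lemma 4.** *Let $A\subseteq[0,1]$ be an interval of length $|A|$, and let $x_j=\mathbf 1\{U_j\in A\}-|A|$. Then $\mathrm{osc}([n])\le O'+O''$ for nonnegative variables with $\mathbb E[O'^2]\lesssim nr|A|$ and $\mathbb EO''\lesssim r$.*

**Lemma 5.** *There is a universal $c_0\in(0,1)$ with the following property. For $x_j$ as in Lemma 4, $m\le n$ and $\sigma=r+\mathbb E\,\mathrm{osc}([m])$,*

$$\big|\mathbb Ee^{it(x_1+\dots+x_m)}\big|\lesssim e^{-c|t|\sigma}+\eta\qquad\text{for }|t|\le c_0/r.$$

### A.6 Proof of Proposition 1

Taking $x=nU_{(k)}$ in Definition 2 shows that $V\le U_{(k)}$.

Extend $\mathbf U$ to a stationary Markov chain of order $n$ indexed by $\mathbb Z$, whose transition kernel is the law of $U_{n+1}$ given $U_1,\dots,U_n$. Every window of $n+1$ consecutive terms has the original law. We use mixing only within such windows.

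Put $V_j=v_{[j-n,\,j-r]}(k-r)/n$. Then $(U_j,V_j)$ has the law of $(U_{n+1},V)$.

**Step 1: Fourier expansion.** Let $\zeta\sim\mathrm{Unif}[0,\eta]$ be independent of everything else. Almost surely, $\mathbf 1\{U_0\le V_0\}\ge1+\lfloor V_0-\zeta-U_0\rfloor$. For $z\notin\mathbb Z$,

$$1+\lfloor z\rfloor=z+\frac12+\sum_{q\ge1}\frac{\sin2\pi qz}{\pi q},$$

and the partial sums of the series are uniformly bounded. Hence

$$\mathbb P\{U_0\le V_0\}\ge\mathbb EV-\frac\eta2+\sum_{q\ge1}\frac{\mathbb E\sin2\pi q(V_0-\zeta-U_0)}{\pi q}.$$

Write $e(z)=e^{2\pi iz}$. We have $|\mathbb Ee(q\zeta)|\le1/(q\eta)$, and Lemma 1(a) gives $|\mathbb Ee(q(V_0-U_0))|\lesssim\eta$. So the $q$th term is $O(q^{-2})$. Let $Q$ be the power of two in $(1/(2\eta),1/\eta]$. The terms with $q\ge Q$ then total $O(\eta)$.

For the remaining terms, condition on $\zeta$ and subtract it from all thresholds, keeping the same notation. For $M=1,2,4,\dots,Q/2$, set

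$$\psi_M(z)=\sum_{M\le q<2M}\frac{\sin2\pi qz}{\pi q}.$$

It remains to prove that $\sum_M|\mathbb E\psi_M(V_0-U_0)|\lesssim\eta$.

Let $d$ be the distance from $z$ to $\mathbb Z$. The bound $|\sin x|\le|x|$ and summation by parts give $|\psi_M(z)|\lesssim\min\{Md,1/(Md)\}$. Therefore

$$\sup_z\sum_M|\psi_M(z)|\lesssim1. \tag{9}$$

View $\mathbb C^M$ as a real Euclidean space. Then $\psi_M(v-u)=\langle\Phi(u),\Theta(v)\rangle$, where

$$\Phi(u)=\Big(\frac{e(qu)}{\sqrt M}\Big)_{M\le q<2M},\qquad\Theta(v)=\Big(\frac{\sqrt M\,e(qv)}{i\pi q}\Big)_{M\le q<2M}.$$

Here $\|\Phi\|=1$, $\mathbb E\Phi(U_j)=0$ and $\|\Theta\|\le1$, and $\Theta$ is $2M$-Lipschitz.

Let $\mathrm{osc}_M$ refer to the sequence $\Phi_j=\Phi(U_j)$. Define

$$\rho=\frac1{M\eta}\in[1,1/\eta],\qquad J=J_M=\lceil r\sqrt\rho\,\rceil,\qquad\lambda=\lambda_M=6r\rho^{5/12}.$$

Since $J\le2n\sqrt\eta$ and $\eta$ is small, $2J+r\le n$.

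**Step 2: one exceptional event for all frequencies.** We claim that

$$\mathbb P\{\mathrm{osc}_M([J])>\lambda\}\lesssim\eta\sqrt\rho. \tag{10}$$

Let $\chi(z)=M^{-1}\sum_{M\le q<2M}\cos2\pi qz$. For an interval $I\subseteq[J]$,

$$\Big\|\sum_{j\in I}\Phi_j\Big\|^2\le2rJ+T,\qquad T=\sum_{j,j'\in I:\ |j-j'|\ge r}\chi(U_j-U_{j'}).$$

Both $\chi$ and $\chi^2$ are convex combinations of the functions $e(qz)$, $q\in\mathbb Z$. Their constant terms are $0$ and $1/(2M)$ respectively. In particular, $\mathbb E\chi(U_j-U_{j'})^2\lesssim1/M+\eta\lesssim1/M$ when $|j-j'|\ge r$.

Expand $\mathbb ET^2$ as a sum over quadruples $(j,j',l,l')$. There are two cases.

- If some index is at distance at least $r$ from the other three, expand both factors $\chi$ into exponentials. By (7), the term is $O(\eta)$.
- Otherwise, each of $l,l'$ is within distance $r$ of $j$ or $j'$. There are at most $16J^2r^2$ such quadruples, and each contributes $O(1/M)$ by Cauchy–Schwarz.

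Thus $\mathbb ET^2\lesssim J^4\eta+J^2r^2/M\lesssim J^4\eta$. Since $\lambda^2/4-2rJ\ge\lambda^2/8$, Markov's inequality gives

$$\mathbb P\Big\{\Big\|\sum_{j\in I}\Phi_j\Big\|>\frac\lambda2\Big\}\lesssim(J/\lambda)^4\eta\lesssim\rho^{1/3}\eta.$$

If $\mathrm{osc}_M([J])>\lambda$, this event occurs for some $I$ whose endpoints lie on a grid of mesh $\lfloor\lambda/4\rfloor$. There are $O((1+J/\lambda)^2)=O(\rho^{1/6})$ such intervals, which proves (10).

Now let

$$E_-=\bigcup_M\{\mathrm{osc}_M([1-J_M,0])>\lambda_M\},\qquad E_+=\bigcup_M\{\mathrm{osc}_M([r,r+J_M-1])>\lambda_M\}.$$

Summing the geometric series in (10) gives $\mathbb P(E_\pm)\lesssim\sqrt\eta$. The two events depend on separated index sets, so $E=E_-\cap E_+$ has $\mathbb P(E)\lesssim\eta$.

**Step 3: averaging over test points.** Fix $M$. Let $b_j$ indicate that $j$ is bad in the sense of Lemma 2, for the sequence $(\Phi_j)$ and $H=[J]$. If $b_j=1$, then $E$ holds for the series shifted by $j$. Hence $\mathbb Eb_j\lesssim\eta$.

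Let $V^\circ$ be defined like $V_j$, but with the index set $[J-n,1-r]$. By (5), for $j\in[J]$,

$$\|\Theta(V_j)-\Theta(V^\circ)\|\lesssim MJ/n\lesssim\rho^{-1/2}.$$

With $\bar\Theta=\mathbb E\Theta(V^\circ)$, write

$$\begin{aligned}\psi_M(V_j-U_j)={}&(1-b_j)\langle\Phi_j,\Theta(V_j)-\Theta(V^\circ)\rangle+(1-b_j)\langle\Phi_j,\Theta(V^\circ)-\bar\Theta\rangle\\&+(1-b_j)\langle\Phi_j,\bar\Theta\rangle+b_j\,\psi_M(V_j-U_j).\end{aligned}$$

Take expectations and average over $j\in[J]$. The left side becomes $\mathbb E\psi_M(V_0-U_0)$. We treat the first three terms on the right in turn.

- The first contributes $O(\eta\rho^{-1/2})$. For the part without $b_j$, use Lemma 1(a), noting that $V_j$ and $V^\circ$ depend only on indices in $[j-n,j-r]$. For the part with $b_j$, use $\mathbb Eb_j\lesssim\eta$.
- The second contributes $O(\eta\rho^{-1/12})$ by Lemma 1(a). Indeed, $J^{-1}\sum_j(1-b_j)\Phi_j$ depends only on indices in $[J]$, and Lemma 2 bounds its norm by $3\lambda/J\lesssim\rho^{-1/12}$.
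- The third has expectation $-\mathbb E[b_j\langle\Phi_j,\bar\Theta\rangle]$. This equals $-\mathbb E[b_j\psi_M(V^*-U_j)]+O(\eta\rho^{-1/2})$, where $V^*$ is a copy of $V_0$ independent of the series.

Shifting $j$ to $0$ in the terms that still contain $b_j$, we obtain

$$|\mathbb E\psi_M(V_0-U_0)|\lesssim\eta\rho^{-1/12}+\mathbb E\Big[\mathbf 1_E\big(|\psi_M(V_0-U_0)|+|\psi_M(V^*-U_0)|\big)\Big]. \tag{11}$$

Sum (11) over $M$. The first terms form a geometric series with sum $O(\eta)$. By (9), the second terms sum to $O(\mathbb P(E))=O(\eta)$. $\square$

### A.7 Proof of Proposition 2

Let $m=\lfloor n/3\rfloor-r\ge n/4$. Choose three successively separated intervals $B_1,B_2,B_3\subseteq[n]$ of length $m$. Their union $I$ omits at most $5r$ indices.

For an index set $A$ and $x\in[0,n]$, put $D_A(x)=N_A(x)-|A|x/n$. Let $\sigma(x)=r+\mathbb E\,\mathrm{osc}([m])$, computed for the sequence $\mathbf 1\{nU_j\le x\}-x/n$. Lemma 4 gives

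$$|\sigma(x)-\sigma(x')|\lesssim r+\sqrt{r|x-x'|},\qquad\sigma(0)=\sigma(n)=r. \tag{12}$$

Lemma 3 with $s=2\sigma(x)$ gives, for each block $B$,

$$\mathbb P\{|D_B(x)|>y\}\lesssim e^{-cy/\sigma(x)}+\frac ry,\qquad\mathbb E(|D_B(x)|-y)_+\lesssim\sigma(x)e^{-cy/\sigma(x)}+r. \tag{13}$$

**Step 1: the effect of the penalty.** Define

$$G(x)=\sup_{0\le z\le x}\Big\{\frac{x-z}K-\big(N_{B_1}(x)-N_{B_1}(z)\big)\Big\}\in[0,n].$$

We claim that

$$\mathbb P\{G(x)>g\}\lesssim(r/g)^3+\eta,\qquad\text{and hence}\qquad\mathbb EG(x)\lesssim r. \tag{14}$$

The block $B_1$ contains three successively separated intervals of length at least $n/20$. If $G(x)>g$, the same holds with any one of them in place of $B_1$.

For a given one of these intervals, that event implies the following. For some $h=2^lg\le x/K$ with $l\ge0$, fewer than $2h$ of its points $nU_j$ lie in $(x-Kh,x]$. The expected number of such points is at least $Kh/20=4h$. By Lemma 4 and Markov's inequality, this has probability $O(r/h)$. Summing over $l$ gives $O(r/g)$, and (7) then yields (14).

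Next, for $x\in[0,n]$ and any $\kappa$,

$$v_I(\kappa)\ge x-K\big(N_I(x)+G(x)-\kappa\big)_+.$$

Indeed, the objective in Definition 2 is at least $x$ at any point $z\ge x$. At a point $z<x$, it is at least $z+K(\kappa-N_I(z))\ge x-K(N_I(x)+G(x)-\kappa)$.

Let $\xi$ be independent of the data, with density proportional to $z^{-4}\sin^4(c_0z/(4r))$. Then $\mathbb E\xi=0$ and $\mathbb E|\xi|\lesssim r$, and the characteristic function of $\xi$ vanishes for $|t|>c_0/r$.

Put $W=v_I(k-\xi)-k$. By (5), it suffices to prove $\mathbb EW\ge-Cr$. Since $N_I(x)\le x+D_I(x)$, whenever $k+y\in[0,n]$ we have

$$W\ge y-K\big(y+D_I(k+y)+G(k+y)+\xi\big)_+. \tag{15}$$

**Step 2: restriction to a central range.** Write $\sigma=\sigma(k)$. If $\sigma\le C_1r$ for a constant $C_1$ chosen below, then (15) at $y=0$ finishes the proof. Otherwise set

$$\Lambda=C_2\log(\sigma/r),\qquad y_*=\sigma\Lambda.$$

By (13), we can fix $C_2$ so that $\mathbb E(|D_B(k)|-y_*/(3K))_+\lesssim r$.

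For large $C_1$, (12) gives $\min(k,n-k)\gtrsim\sigma^2/r$. Using (12) again, we can fix $C_1$ so that, for all $|y|\le y_*$,

$$k+y\in[0,n],\qquad\frac\sigma2\le\sigma(k+y)\le2\sigma,\qquad\frac\sigma r\lesssim\eta^{-1/2},\qquad1\le\Lambda\lesssim\log\frac1\eta. \tag{16}$$

We will often use that $\Lambda^2(r/\sigma)^{1/3}\lesssim1$. All integrals in $y$ in the rest of this subsection are over $[-y_*,y_*]$.

Let $-W^\circ$ be the sum of $\xi$ and three independent copies of $D_{B_1}(k)$. Then $\mathbb EW^\circ=0$ and $\mathbb E(|W^\circ|-y_*)_+\lesssim r$. By (14) and (15) at $y=0$, we also have $\mathbb E(-W-y_*)_+\lesssim r$. Truncating both variables to $[-y_*,y_*]$ gives

$$\mathbb EW\ge\int\big[\mathbb P\{W\ge y\}-\mathbb P\{W^\circ\ge y\}\big]\,dy-Cr. \tag{17}$$

By (15), $\mathbb P\{W\ge y\}$ is at least

$$P_1(y)=\mathbb P\{y+D_I(k+y)+G(k+y)+\xi\le0\}.$$

We modify this probability in three stages:

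- $P_2(y)$ is obtained by making the three blocks independent;
- $P_3(y)$ is obtained by also dropping $G$;
- $P_4(y)$ is obtained by also replacing $D_I(k+y)$ with $D_I(k)$.

Then $P_4(y)=\mathbb P\{W^\circ\ge y\}$. By (17), it remains to show that $\int|P_l-P_{l+1}|\,dy\lesssim r$ for $l=1,2,3$.

**Step 3: making the blocks independent.** The variable $D_I+G$ is a sum of three terms, one per block, each bounded by $2n$. Apply Lemma 1(a) twice, using that subtracting $1$ from an exponential does not change a covariance. The characteristic function of the sum differs from the product of the three characteristic functions by $O(\eta\min\{1,n|t|\})$. Fourier inversion gives

$$|P_1-P_2|\lesssim\int_0^{c_0/r}\eta\min\{1,nt\}\,\frac{dt}t\lesssim\eta\log(1/\eta).$$

By (16), the integral over $y$ is $O(r\sqrt\eta\log^2(1/\eta))=O(r)$.

**Step 4: two blocks smooth the third.** Let $f$ be the distribution function of a sum of independent copies of $\xi$, $D_{B_1}(x)$ and $D_{B_1}(x')$, where $x,x'\in\{k,k+y\}$. By Fourier inversion, Lemma 5 and (16), we have $f'(z)=\int e^{itz}\nu(dt)$, with

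$$\int|t|^p\,|\nu|(dt)\lesssim\sigma^{-p-1}+\eta^2r^{-p-1}\lesssim\sigma^{-p-1},\qquad p=0,1,2. \tag{18}$$

In particular, $\|f^{(p+1)}\|_\infty\lesssim\sigma^{-p-1}$.

By (13) and $\mathbb E|\xi|\lesssim r$,

$$f(z+\sigma)-f(z-\sigma)\lesssim\mu:=\min\{1,\ e^{-c|z|/\sigma}+r/\sigma\}.$$

(For $|z|\le2\sigma$ this is trivial.) First and second differences with step $h=\sigma\mu^{1/3}$ give $|f'(z)|\lesssim\mu/h+h/\sigma^2$ and $|f''(z)|\lesssim\mu/h^2+h/\sigma^3$. Hence, for a universal $c_1>0$,

$$\sigma|f'(z)|+\sigma^2|f''(z)|\lesssim w(z):=e^{-c_1|z|/\sigma}+(r/\sigma)^{1/3}. \tag{19}$$

The function $w$ is even, and $w(z+h)\lesssim w(z)$ for $|h|\le2\sigma$. It is the Fourier transform of a Cauchy law plus a point mass, of total mass at most $2$, so (8) applies to it.

**Step 5: dropping $G$.** Write $g=y+D_{B_1}(k+y)$ and $G=G(k+y)$. Then

$$0\le P_3-P_2=\mathbb E[f(-g)-f(-g-G)]\lesssim\sigma^{-1}\mathbb E[(G\wedge\sigma)\,w(g)]+\mathbb P\{G>\sigma\}.$$

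By (14) and (16), $\mathbb E(G\wedge\sigma)^2\lesssim r^2+\eta\sigma^2\lesssim r^2$. In particular, $\mathbb P\{G>\sigma\}\lesssim(r/\sigma)^2$.

Also $\mathbb Ew(g)^2\lesssim e^{-c|y|/\sigma}+(r/\sigma)^{2/3}$. This is trivial for $|y|\le\sigma$, and otherwise follows from (13) at level $|y|/2$. By Cauchy–Schwarz,

$$P_3-P_2\lesssim\frac r\sigma\Big(e^{-c|y|/\sigma}+(r/\sigma)^{1/3}\Big),$$

which has integral $O(r)$.

**Step 6: replacing $k+y$ by $k$.** We do this one block $B$ at a time. For $A\subseteq B$ and $\theta\in[0,1]$, let

$$g_A=y+(1-\theta)D_A(k)+\theta D_A(k+y),\qquad R_j=D_{\{j\}}(k+y)-D_{\{j\}}(k).$$

Each index contributes at most $1$ in absolute value to $g_A$. Moreover $|R_j|\le1$, $\mathbb ER_j=0$ and $\mathbb E|R_j|\le2|y|/n$.

Each replacement changes the probability by $\pm\int_0^1\sum_{j\in B}\mathbb E[R_jf'(-g_B)]\,d\theta$. Here $f$ is a function from Step 4, which may depend on $y$. It is therefore enough to prove, uniformly in $\theta$, that

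$$\int\Big|\sum_{j\in B}\mathbb E[R_jf'(-g_B)]\Big|\,dy\lesssim r. \tag{20}$$

Since $|A|\le n/3$, the map $y\mapsto g_A-2y/3$ is nondecreasing. Thus $\{y:|g_A|\le z\}$ has length at most $3z$, and $|y|\le\frac32(|g_A|+|D_A(k)|)$. If $A$ is a union of at most two intervals, then $\mathbb E|D_A(k)|\le2\sigma$. For such $A$ it follows that

$$\int w(g_A)\,dy\lesssim\sigma\ \text{ on every sample path},\qquad\int|y|\,\mathbb Ew(g_A)\,dy\lesssim\sigma^2. \tag{21}$$

Let $J=\lceil r\Lambda\rceil$, which is at most $m$ because $\eta$ is small. Partition $B$ into intervals $H$ with $J\le|H|\le2J$. For $j\in H$, put

$$A_j=\{i\in B:|i-j|\ge r\},\qquad A_H=\{i\in B:\mathrm{dist}(i,H)\ge r\}.$$

In the $j$th term of (20), we replace $g_B$ first by $g_{A_j}$ and then by $g_{A_H}$. Finally we bound what remains.

*(i) From $B$ to $A_j$.* We have $|g_B-g_{A_j}|\le2r$. By (19) and (8), the error in the $j$th term is at most a constant times

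$$\frac r{\sigma^2}\,\mathbb E\big[|R_j|\,w(g_{A_j})\big]\lesssim\frac r{\sigma^2}\Big(\frac{|y|}n\,\mathbb Ew(g_{A_j})+\eta\Big).$$

Summing over $j$ and integrating with (21) gives $O(r+r^2\Lambda/\sigma)=O(r)$.

*(ii) From $A_j$ to $A_H$.* Split each exponential into its factors to the left and to the right of $j$:

$$e^{-itg_{A_j}}-e^{-itg_{A_H}}=e^{-ity}\big[(F_--F_-')F_++F_-'(F_+-F_+')\big].$$

Here $F_-,F_-'$ depend on indices at most $j-r$, and $F_+,F_+'$ on indices at least $j+r$. All four have modulus one, and $|F_\pm-F_\pm'|\le2J|t|$.

By (7), $\mathbb ER_j=0$ and (18), the error in the $j$th term is $O(\eta J/\sigma^2)$. Summing and integrating gives $O(rJy_*/\sigma^2)=O(r^2\Lambda^2/\sigma)=O(r)$.

*(iii) The remaining sum.* Let $T_H$ count the $j\in H$ for which $nU_j$ lies between $k$ and $k+y$. Then $\sum_{j\in H}R_j=\pm(T_H-\mathbb ET_H)$.

Call $j$ a *hit* if $|nU_j-k|\le y_*$, and let $\Xi_H=(\#\{\text{hits in }H\}-4r)_+$. Then $0\le T_H-(T_H\wedge4r)\le\Xi_H$, and $\Xi_H$ does not depend on $y$. By (8), (18) and (19),

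$$\big|\mathrm{Cov}\big(T_H,f'(-g_{A_H})\big)\big|\lesssim\frac{r\eta}\sigma+\frac1\sigma\,\mathbb E\big[(\Xi_H+\mathbb E\Xi_H)\,w(g_{A_H})\big].$$

By the pathwise bound in (21), the integral over $y$ is $O(J\eta+\mathbb E\Xi_H)$.

Every hit in $H$, other than the first $2r$ and the last $2r$, has at least $r$ hits of $H$ at distance at least $r$ on each side. A given index is a hit with probability $\delta=2y_*/n\lesssim\Lambda\sqrt\eta$. By (7), Markov's inequality and (16),

$$\mathbb E\Xi_H\lesssim J\big(\delta\,(2J\delta/r)^2+\eta\big)\lesssim J(\Lambda^5\eta^{3/2}+\eta)\lesssim J\eta.$$

There are at most $n/J$ intervals $H$, so the total is $O(n\eta)=O(r)$. This proves (20) and the proposition. $\square$

### A.8 Proofs of the lemmas

#### A.8.1 Proof of Lemma 1

(a) By approximation, we may assume that $A$ and $B$ are constant on the cells of finite partitions $(E_i)\subseteq\mathcal F$ and $(F_j)\subseteq\mathcal G$. Put $c_{ij}=\mathbb P(E_i\cap F_j)-\mathbb P(E_i)\mathbb P(F_j)$. For signs $s_i,t_j$, the sum $\sum c_{ij}s_it_j$ is the covariance of two $\pm1$-valued variables. It is therefore at most $4a(\mathcal F,\mathcal G)$ in absolute value.

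Grothendieck's inequality (Lindenstrauss and Pełczyński, 1968) states that, for vectors $u_i,v_j$ in the unit ball of a real Hilbert space,

$$\Big|\sum c_{ij}\langle u_i,v_j\rangle\Big|\le K_G\max_{s_i,t_j=\pm1}\Big|\sum c_{ij}s_it_j\Big|,$$

where $K_G$ is universal. This proves the claim for vectors. For complex scalars, take real and imaginary parts.

(b) Let $A$ be a past event and $B$ a future event of the paired series. Conditioning on $\mathbf S'$ shows that $\mathbb P(A\cap B)$ is within $a_{\mathbf S}(\tau)$ of $\mathbb E[\mathbb P(A\mid\mathbf S')\,\mathbb P(B\mid\mathbf S')]$. The two factors are $[0,1]$-valued functions of the past and the future of $\mathbf S'$. Writing each as an integral of indicators bounds the absolute value of their covariance by $a_{\mathbf S'}(\tau)$. $\square$

#### A.8.2 Proof of Lemma 2

The claim is clear if $\mathrm{osc}(H)\le\lambda$. Otherwise, let $p$ be the first index with $\mathrm{osc}(H\cap(-\infty,p])>\lambda$, and $q$ the last with $\mathrm{osc}(H\cap[q,\infty))>\lambda$. The bad set is $[p,q-r]$.

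Split $H$ into four consecutive, possibly empty, intervals:

$$\{j<p\},\qquad[p,q-r],\qquad\{j\ge p:\ q-r<j\le q\},\qquad\{j\ge p:\ j>q\}.$$

The first and last have oscillation at most $\lambda$, and the third has at most $r$ elements. Both bounds follow. $\square$

#### A.8.3 Proof of Lemma 3

Write $p(y)=\mathbb P\{O>y\}$. For an integer $J\ge r$, cut $[m]$ into consecutive intervals $H_1,H_2,\dots$ of length $J$, the last possibly shorter. Let $O^*=\max_l\mathrm{osc}(H_l)$.

Let $T$ be the first $l$ with $\mathrm{osc}(H_1\cup\dots\cup H_l)>y$. On $\{T=l\}$,

$$O\le y+2O^*+\mathrm{osc}(H_{l+2}\cup H_{l+3}\cup\cdots).$$

The event $\{T=l\}$ and the last term depend on separated index sets. The last term can be nonzero for at most $m/J$ values of $l$, and $m\eta\le r$. Summing over $l$ gives, for $y,z,h\ge0$,

$$p(y+z+2h)\le p(y)p(z)+2r/J+\mathbb P\{O^*>h\}. \tag{22}$$

**The tail bound.** For $h\ge r$, take $J=\lfloor h\rfloor$ in (22). Then $O^*\le h$, so $p(y+z+2h)\le p(y)p(z)+4r/h$.

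With $z=h=s'\ge s$, this gives $p(y+3s')\le p(y)/2+4r/s'$. Iterating, $p(y)\lesssim e^{-cy/s'}+r/s'$. The choice $s'=\max\{s,\sqrt{ry}\}$ yields $p(y)\lesssim e^{-cy/s}+\sqrt{r/y}$.

Finally, $p(4y)\le p(y)^2+4r/y$ for $y\ge r$. This proves the first claim, which is trivial at levels below $4r$.

**The integrated bound.** Let $y_0=C's\log(2s/r)$, where $C'$ is a large universal constant. Then $y_0\ge3s$, and the first claim gives

$$p(y)\lesssim r/y\quad\text{for }y\ge y_0,\qquad p(y)\lesssim e^{-cy/s}\quad\text{for }y\le4y_0.$$

For the second bound, note that $r/y\le r/s\le2e^{-y/(4C's)}$ when $s\le y\le4y_0$.

It remains to show that $\int_{4y_0}^\infty p\lesssim r$. We may assume $m\ge64r$, since $O\le m$. By Lemma 2 and mixing, for any interval $H\subseteq[m]$ and any $\lambda\ge r$,

$$\mathbb E(\mathrm{osc}(H)-3\lambda)_+\le|H|\big(\mathbb P\{\mathrm{osc}(H)>\lambda\}^2+2\eta\big). \tag{23}$$

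Now take $J=\lceil\sqrt{mr}\,\rceil$ and $\lambda=\max\{y_0,J\}$. With $H=[m]$, (23) gives $\int_{4\lambda}^\infty p\lesssim m(r^2/J^2+\eta)\lesssim r$. This finishes the proof if $J\le y_0$.

If $J>y_0$, let $\varpi=\mathbb P\{\mathrm{osc}([J])>s\}$. By (22), (23) and stationarity,

$$\int_{y_0}^Jp(4y)\,dy\le\int_{y_0}^Jp(y)^2\,dy+2r+\sum_l\mathbb E(\mathrm{osc}(H_l)-3s)_+\lesssim r+m\varpi^2.$$

The number $\ell$ of full-length intervals $H_l$ with $l$ odd lies between $m/(4J)$ and $m/J$. These intervals are successively separated, so

$$\tfrac12\le\mathbb P\{O\le s\}\le(1-\varpi)^\ell+2\eta\ell\le e^{-\varpi\ell}+\tfrac14.$$

Hence $\varpi\lesssim J/m$, and $m\varpi^2\lesssim r$. $\square$

#### A.8.4 Proof of Lemma 4

Let $x_j''=\mathbb E[x_j\mid U_i,\ 1\le i\le j-r]$ and $O''=\sum_j|x_j''|$. By Lemma 1(a), $\mathbb E|x_j''|=\mathrm{Cov}(x_j,\mathrm{sign}\,x_j'')\lesssim\eta$. Thus $\mathbb EO''\lesssim r$.

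Let $O'$ be the oscillation of the sequence $x_j-x_j''$. Along each residue class modulo $r$, this sequence consists of at most $2n/r$ martingale differences, each with variance at most $|A|$. Doob's inequality and the triangle inequality give $\|O'\|_2\lesssim r\sqrt{n|A|/r}=\sqrt{nr|A|}$. $\square$

#### A.8.5 Proof of Lemma 5

We may take $t>0$. Write $\varphi_b=\mathbb Ee^{it(x_1+\dots+x_b)}$.

**Step 1: one block.** We show that, for a large universal $C_3\ge1$, a small universal $c_0$, and any $b\le m$,

$$t\,\mathbb E\,\mathrm{osc}([b])\ge C_3\quad\Longrightarrow\quad|\varphi_b|\le4/5. \tag{24}$$

Subtract from $(x_j)$ an independent copy of itself. The new sequence takes values in $[-1,1]$, and its coefficient at lag $r-1$ is at most $2\eta$ by Lemma 1(b). Let $\Sigma_j$ be its partial sums, and $\widetilde O$ its oscillation on $[b]$. Jensen's inequality gives $\mathbb E\widetilde O\ge\mathbb E\,\mathrm{osc}([b])$.

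If $\mathbb P\{\widetilde O>2\pi/t\}\le1/2$, then Lemma 3 gives $\mathbb E\widetilde O\lesssim1/t$, which is impossible for large $C_3$. So with probability greater than $1/2$, we have $t|\Sigma_j|>\pi$ for some $j\le b$.

Let $T$ be the first multiple $j\le b$ of $\lfloor1/t\rfloor$ with $t|\Sigma_j|\ge\pi/2$, or $T=\infty$ if there is none. Between consecutive multiples, $t\Sigma_j$ moves by at most $1$. Hence $\mathbb P\{T=\infty\}\le1/2$, and $\cos(t\Sigma_T)\le0$ when $T$ is finite.

Omitting the terms $j+1,\dots,j+r$ changes $e^{it\Sigma_b}$ by at most $tr$. The sum of the later terms is a difference of two iid variables, so its characteristic function is nonnegative. Lemma 1(a) therefore gives

$$\mathbb E[\mathbf 1\{T=j\}\cos(t\Sigma_b)]\le tr\,\mathbb P\{T=j\}+C\eta.$$

There are at most $2bt$ possible values of $j$, and $b\eta\le r$. Thus

$$|\varphi_b|^2=\mathbb E\cos(t\Sigma_b)\le\tfrac12+Ctr\le\tfrac12+Cc_0,$$

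which proves (24) for small $c_0$.

**Step 2: many blocks.** If no $b\le m$ satisfies the hypothesis of (24), then $t\sigma\lesssim1$ and the lemma is trivial. Otherwise take the smallest such $b$. Then $b\ge1/t\ge r$ and $t\,\mathbb E\,\mathrm{osc}([b])\le C_3+1$. Subadditivity and stationarity give $t\sigma\lesssim m/b$.

For $0\le l\le\ell:=\lfloor m/(b+r)\rfloor$, define

$$F_l=\exp\Big(it\sum_{j\le l(b+r)}x_j\Big),\qquad u_l=|\mathbb EF_l|,\qquad u_l'=\sup_A|\mathbb E[F_lA]|.$$

The supremum is over complex functions $A$ of the terms after time $l(b+r)$, with $|A|\le1$.

Write $F_l=F_{l-1}e^{it\Gamma}e^{it\Gamma'}$, where $\Gamma$ is the sum of the next $r$ terms and $\Gamma'$ is the sum of the following $b$ terms. Expand $e^{it\Gamma}=1+(e^{it\Gamma}-1)$, in which the second term has modulus at most $c_0$. Lemma 1(a) and (24) give

$$u_l\le\tfrac45u_{l-1}+c_0u_{l-1}'+C\eta,\qquad u_l'\le u_{l-1}+c_0u_{l-1}'+C\eta.$$

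For $c_0\le0.08$, it follows that

$$u_l+\tfrac1{10}u_l'\le0.9\,\big(u_{l-1}+\tfrac1{10}u_{l-1}'\big)+C\eta.$$

Since $\ell\ge m/(2b)-1$, we conclude that $|\varphi_m|\le u_\ell'\lesssim0.9^\ell+\eta\lesssim e^{-ct\sigma}+\eta$. $\square$
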